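# Decoupling Uncertainties with One Unknown per Observation: Possibilistic Inference from the Unordered Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every observation has its own unknown, non-random nuisance parameter, the possibilistic Bayes rule can be inconsistent. We show how to repair it by applying the same rule to the unordered sample. For compact, continuous and identifiable models with moment bounds on their likelihood ratios, the resulting posterior is consistent. Moreover, the profile likelihood of the associated random-effects model is asymptotically the sup-convolution of this posterior with a Gaussian possibility function. We then prove a Bernstein–von Mises theorem for the common parameter together with unbiasedly estimable averages of the nuisance parameters. It requires an analytic, non-degenerate model, a logarithmic approximation condition, and polynomial convergence of the empirical law of the nuisance parameters. The limiting covariance is efficient and contains only observation noise. The main tool is a uniform asymptotic formula for permanents.

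## 1. Overview & Contributions

**Possibilistic Inference:** Hieu, Houssineau, Chada and Delande [1] describe epistemic uncertainty (EU) by possibility functions and keep probability for aleatoric uncertainty (AU). Their Bayes rule normalises by a supremum, and they prove a Bernstein–von Mises (BvM) theorem for a parameter of fixed dimension. In that regime EU vanishes as data accumulate. The wider aim of the programme [2] is inference in complex models that contain both kinds of uncertainty.

**Persistent EU:** The basic model in which EU never vanishes has independent observations

$$x_i\sim p_{\theta^*,\eta_i^*},\qquad i=1,\dots,n,$$

with one unknown constant $\eta_i^*$ per observation. With an uninformative prior, the rule of [1] returns the profile likelihood, which Neyman and Scott [3] showed can be inconsistent. Kiefer and Wolfowitz [4] restore consistency by treating the $\eta_i^*$ as draws from an unknown law. This replaces EU by AU, which is what the possibilistic framework is meant to avoid.

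**Contributions:** We keep the nuisance parameters deterministic and keep the Bayes rule, but forget the order of the data. Under an exchangeable probabilistic prior, this would not change inference on any symmetric target. Under a possibilistic prior it does, because a supremum does not commute with a sum over permutations. We prove:

1. A formula for the likelihood of the unordered sample, exact up to a factor $1+o(1)$ uniformly in all parameters, under compactness, continuity and moment conditions (Theorem 1).
2. With identifiability added, consistency and a decoupling theorem that isolates the uncertainty introduced by treating the constants as random (Theorem 2).
3. Under the further Conditions 5–8, a BvM theorem, asymptotically exact calibration, and efficiency of the possibilistic MAP (Theorem 3 and its corollary). Section 8 verifies the conditions in three standard models.

**Related Work:** The possibilistic BvM theorems in [1, 2, 5] concern finitely many parameters. Likelihood expansions for semiparametric mixtures are obtained in [6, 7] using least favourable submodels. Efficiency with deterministic nuisance parameters is studied in [8, 9], and information bounds for sums of random effects in [10]. Moreira [11] removes incidental parameters by invariance, whereas we use only permutation symmetry.

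For count data, maximising the unordered likelihood is the profile maximum likelihood of [12]. Matrix scaling approximates it up to a subexponential factor in [13]. McCullagh [14] derived the determinant in Theorem 1 by a formal expansion, and related limits and bounds appear in [15, 16]. We need a uniform error bound, and prove it with a vertex-removal recursion in the spirit of [17]. The link between scaling and mixture likelihoods in Lemma 2(d) is due to [18, 19].

## 2. Deterministic Nuisance Variables

**Definition (Model):** Let $\{p_{\theta,z}:\theta\in\Theta,\ z\in\mathcal H\}$ be probability densities. The unknowns are deterministic uncertain variables $\boldsymbol\theta$ on $\Theta\subset\mathbb R^d$ and $\boldsymbol\eta$ on $\mathcal H^n$. They are described by a possibility function, that is, a non-negative function with supremum one. The credibility of a set is the supremum of this function over the set.

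The true vector $\eta^*$ is non-random and may change with $n$. For a continuous $g:\mathcal H\to\mathbb R^{d'}$, the target of inference is

$$(\boldsymbol\theta,\boldsymbol\tau),\qquad \boldsymbol\tau=\frac1n\sum_{i=1}^n g(\boldsymbol\eta_i).$$

Either $d$ or $d'$ may be zero.

**Example (Paired Measurements):** Let $x_i=(y_{i1},y_{i2})$ be two independent $\mathrm N(\eta_i^*,\theta^*)$ measurements with mean $\bar y_i$. With an uninformative prior, the posterior from the ordered sample peaks at the point of the interval $\Theta$ nearest to

$$\frac1{4n}\sum_i(y_{i1}-y_{i2})^2+\frac1n\sum_i\operatorname{dist}(\bar y_i,\mathcal H)^2.$$

$\longrightarrow$ For a wide interval $\mathcal H$ and large $n$, this is close to $\theta^*/2$.

## 3. Notations

We write $Gv=\int v\,dG$. The empirical law of the data is $P_n$, and $W_1$ is the Wasserstein distance. "W.h.p." means with probability tending to one.

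| Notation | Formula |
|---|---|
| Empirical nuisance law | $G_\eta=\frac1n\sum_i\delta_{\eta_i}$, and $G_n=G_{\eta^*}$ |
| True target | $\xi_n=(\theta^*,\tau_n)$, with $\tau_n=G_ng$ |
| Mixture density | $p_{\theta,G}=\int p_{\theta,z}\,G(dz)$ |
| Mixture log-likelihood | $\mathcal L(\theta,G)=\sum_j\log p_{\theta,G}(x_j)$, with maximum $\hat{\mathcal L}$ |
| Scaled log-likelihood | $\mathcal C(\theta,G)=\inf_{u}\big\{\sum_j\log\int e^{u(z)}p_{\theta,z}(x_j)\,G(dz)-nGu\big\}$ |
| Mixture profile likelihood | $f_n^{\rm mix}(\theta,\tau)=\sup_{G:\,Gg=\tau}\exp(\mathcal L(\theta,G)-\hat{\mathcal L})$ |
| Gaussian possibility function | $\overline{\mathrm N}(\xi;\mu,\Lambda)=\exp(-\frac12(\xi-\mu)^\top\Lambda(\xi-\mu))$ |

*Table 1. Here $G$ ranges over the probability measures $\mathcal P(\mathcal H)$, with the weak topology, and $u$ over the continuous functions on $\mathcal H$.*

## 4. Inference with the Unordered Sample

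After a uniformly random shuffle, the sample has density

$$U_n(\theta,\eta)=\frac1{n!}\sum_{\sigma}\prod_{i=1}^n p_{\theta,\eta_i}(x_{\sigma(i)})=\frac1{n!}\operatorname{per}\big[p_{\theta,\eta_i}(x_j)\big].$$

**Definition (Unordered Posterior):** For a prior proportional to $F(\theta,G_\eta)$, the rule of [1] gives

$$f_n(\theta,\eta)=\frac{F(\theta,G_\eta)\,U_n(\theta,\eta)}{\sup_{\theta',\eta'}F(\theta',G_{\eta'})\,U_n(\theta',\eta')}.$$

Its marginals are $f_n(\theta,\tau)=\sup\{f_n(\theta,\eta):G_\eta g=\tau\}$ and $f_n(\theta)=\sup_\tau f_n(\theta,\tau)$, where an empty supremum is zero. We define $f_n^{\rm mix}(\theta)$ in the same way.

We use the following conditions.

1. $\Theta$ and the metric space $\mathcal H$ are compact, and $p_{\theta,z}(x)$ is positive and continuous in $(\theta,z)$.
2. For some $z_0$, the functions $M(x)=\sup_{\theta,z,z'}p_{\theta,z}(x)/p_{\theta,z'}(x)$ and $\sup_{\theta,z}|\log(p_{\theta,z}/p_{\theta^*,z})(x)|$ have moments of all orders under $p_{\theta^*,z_0}$.
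3. $F$ is positive and continuous on $\Theta\times\mathcal P(\mathcal H)$. The uninformative prior $F\equiv1$ is allowed.
4. For every limit point $G^*$ of $(G_n)$, the equality $p_{\theta,G}=p_{\theta^*,G^*}$ a.e. implies $(\theta,G)=(\theta^*,G^*)$.

**Theorem 1 (Permanent Formula):** Let $B$ be the doubly stochastic matrix obtained by rescaling the rows and columns of $[p_{\theta,\eta_i}(x_j)]$. Put $E=B-\mathbf 1\mathbf 1^\top/n$ and $\mathcal D(\theta,\eta)=-\frac12\log\det(\mathrm{Id}-EE^\top)$. Under Conditions 1–2 there is a constant $C$ such that, w.h.p., for all $(\theta,\eta)$,

$$\big|\log U_n(\theta,\eta)-\mathcal C(\theta,G_\eta)-\mathcal D(\theta,\eta)\big|\le Cn^{-4/5},\qquad 0\le\mathcal D(\theta,\eta)\le C.$$

Under Conditions 1–3, w.h.p., $C^{-1}f_n^{\rm mix}(\theta)\le f_n(\theta)\le Cf_n^{\rm mix}(\theta)$ for all $\theta$.

## 5. Decoupling Theorem

**Theorem 2 (Decoupling):** Under Conditions 1–4, the following limits hold in probability.

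(i) For every $\varepsilon>0$, the posterior credibility of $\{|\theta-\theta^*|+W_1(G_\eta,G_n)>\varepsilon\}$ tends to zero.

(ii) $\sup_\theta|f_n(\theta)-f_n^{\rm mix}(\theta)|\to0$.

(iii) If the eigenvalues of $S_n=\operatorname{Var}_{G_n}(g)$ are bounded away from zero, then

$$\sup_{\theta,\tau}\Big|f_n^{\rm mix}(\theta,\tau)-\sup_{\tau'}f_n(\theta,\tau')\,\overline{\mathrm N}(\tau;\tau',nS_n^{-1})\Big|\to0 .$$

$\longrightarrow$ Sup-convolution describes a sum of independent uncertain variables. The mixture profile likelihood therefore splits into the unordered posterior and an independent Gaussian term of variance $S_n/n$. That term is the sampling error the nuisance parameters would have had if they were random. The theorem needs neither differentiability nor convergence of $G_n$.

## 6. Asymptotic Behavior of the Unordered Posterior

Suppose now that $\mathcal H=[-1,1]^m$ and $G_n\to G^*$. Let $P_*$ have density $p_*=p_{\theta^*,G^*}$. Norms and inner products refer to $P_*$. Put $r_{\theta,z}=p_{\theta,z}/p_*$ and $r_{\theta,G}=p_{\theta,G}/p_*$. A dot denotes the gradient in $\theta$, and we omit $\theta$ when it equals $\theta^*$.

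Let $\Pi$ be the orthogonal projection onto the closed span $\mathcal N$ of $\{r_z:z\in\mathcal H\}$ in $L^2(P_*)$. The score, efficient score and efficient information are

$$s=\dot r_{G^*},\qquad\tilde s=s-\Pi s,\qquad\mathcal I=P_*[\tilde s\tilde s^\top].$$

**Definition (Approximable Family):** Write $Kh=\int h(z)r_z\,G^*(dz)$. A family $\mathcal F\subset L^2(P_*)$ is *approximable* if

$$\sup_{v\in\mathcal F}\ \inf_{\|h\|_\infty\le t}\|v-Kh\|_4=o\big((\log t)^{-(m+1)/2}\big)\qquad(t\to\infty).$$

Since $|Kh|\le\|h\|_\infty$, such a family is bounded in $L^4$.

For $\rho>1$, let $\mathcal H_\rho\subset\mathbb C^m$ be the product of $m$ closed ellipses with foci $\pm1$ and semi-axes summing to $\rho$. We add four conditions.

5. $\theta^*$ is interior to $\Theta$, and $W_1(G_n,G^*)=O(n^{-a})$ for some $a>0$.
6. For $\theta$ near $\theta^*$, the derivatives $\partial_\theta^kr_{\theta,z}$, $k\le2$, are jointly continuous and extend holomorphically in $z$ to a neighbourhood of some $\mathcal H_\rho$. For every $q<\infty$ there is a neighbourhood $O$ of $\theta^*$ such that
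$$\sup_{\theta\in O}\Big(\sup_{z\in\mathcal H_\rho}\sum_{k\le2}|\partial_\theta^kr_{\theta,z}|+\sup_{z\in\mathcal H}r_{\theta,z}^{-1}\Big)\in L^q(P_*).$$
7. $g(z)=\langle\psi,r_z\rangle$ for some $\psi$ with components in $\mathcal N$, so that $\psi$ is an unbiased estimator of $g$. The components of $\psi$, together with the real and imaginary parts of those of $\Pi\dot r_z$ for $z\in\mathcal H_\rho$, form an approximable family.
8. $\mathcal I$ and $S=\operatorname{Var}_{G^*}(g)$ are non-singular.

With $\mathcal J=P_*[\psi s^\top]$, define

$$\varphi=\big(\mathcal I^{-1}\tilde s,\ \psi-\mathcal J\mathcal I^{-1}\tilde s\big),\qquad\Sigma=\int\operatorname{Var}_{p_{\theta^*,z}}(\varphi)\,G^*(dz).$$

**Theorem 3 (Bernstein–von Mises):** Under Conditions 1–8, $\Sigma$ is non-singular and

$$\sup_{\theta,\tau}\Big|f_n(\theta,\tau)-\overline{\mathrm N}\Big((\theta,\tau);\ \xi_n+\frac{Z_n}{\sqrt n},\ n\Sigma^{-1}\Big)\Big|\to0$$

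in probability, where $Z_n=n^{-1/2}\sum_i(\varphi(x_i)-\mathbb E\varphi(x_i))\Rightarrow\mathrm N(0,\Sigma)$.

$\longrightarrow$ The law of total variance reads $\operatorname{Var}_{P_*}(\varphi)=\Sigma+\operatorname{diag}(0,S)$. The unordered posterior keeps only the first term, which is observation noise. By Theorem 2, the mixture profile likelihood keeps both.

## 7. Calibration and Efficiency of the Possibilistic MAP

Call an estimator $T_n$ *regular with limit $Q$* if $\sqrt n\,(T_n-(\theta_n,G_\eta g))\Rightarrow Q$ under $(\theta_n,\eta)$, for every $\theta_n=\theta^*+t/\sqrt n$ and every deterministic array $\eta$ whose empirical law satisfies Condition 5.

**Corollary:** Under Conditions 1–8:

(i) $-2\log f_n(\theta^*,\tau_n)\Rightarrow\chi^2_{d+d'}$. Level sets of the posterior are thus asymptotically exact confidence sets.

(ii) Any maximiser of $f_n(\theta,\tau)$ is regular with limit $\mathrm N(0,\Sigma)$.

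(iii) The limit of every regular estimator is a convolution $\mathrm N(0,\Sigma)*Q'$.

## 8. Exponential Families

**Proposition (Approximability):** Assume Conditions 1–2, with $m=1$ and $p_{\theta^*,z}(x)=p_0(x)e^{zT(x)-A(z)}$. Suppose that $G^*$ dominates a positive multiple of Lebesgue measure on some interval. In either case below, $\Pi$ is conditional expectation given $T$, and the functions $w(T)$ obeying the stated bounds, with fixed constants, form an approximable family.

(i) $P_*e^{cT^2}<\infty$ for some $c>0$, and $|w^{(k)}(t)|\le C_ke^{C_k|t|}$ for all $k\ge0$.

(ii) $T$ takes values in $\mathbb N$, and $|w(t)|\le Ce^{Ct}$.

In the examples, $\mathcal H$ is any compact interval, rescaled affinely. The law $G^*$ is as in the proposition, and Conditions 3 and 5 are assumed. Conditions 1, 2 and 6 can be read off the densities.

**Example (Paired Measurements, continued):** Take $\Theta\subset(0,\infty)$ and $g(z)=z$. The differences identify $\theta$, and deconvolution identifies $G$. Here $T\propto\bar y$, $\psi=\bar y$, and $\Pi\dot r_z$ is $r_z$ times a quadratic in $T$. Theorem 3 applies with $\Sigma=\operatorname{diag}(2\theta^{*2},\theta^*/2)$. The mixture profile likelihood has $\theta^*/2+S$ in place of $\theta^*/2$.

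**Example (Logistic Regression with a Noisy Covariate):** Let $x=(W,Y)$ have independent components, with $W\sim\mathrm N(z,1)$ and $Y$ Bernoulli with log-odds $\theta_1+\theta_2z$. Deconvolving the laws of $W$ on $\{Y=0\}$ and $\{Y=1\}$ gives Condition 4. Here $T=W+\theta_2^*Y$, and $\mathbb E[Y\mid T]$ is a logistic function of $T$. Condition 7 therefore holds for $g(z)=z$ with $\psi=\mathbb E[W\mid T]$. Finally, $\tilde s=(Y-\mathbb E[Y\mid T])\,(1,\int z\,r_z\,dG^*)$ has non-singular covariance.

**Example (Unseen Species):** Let $x_i$ be Poisson with mean $e^{\eta_i^*}$, and let $d=0$. For $t>0$, take $g(z)=\exp(-te^z)$ and $\psi(x)=(1-t)^x$. Then $\tau_n$ is the expected fraction of the $n$ species missed by a new sample $t$ times as large. The MAP for $F\equiv1$ is the Poisson form of the estimator of [12], restricted to $\mathcal H$. It is asymptotically normal and efficient.

**Scope:** We do not treat unbounded nuisance parameters. Theorem 3 also makes no claim when Condition 7 fails, as it does in these examples for finitely supported $G^*$.

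## Appendix A. Permanents of Dense Matrices

Constants $c,C>0$ may change from line to line.

**Lemma 1:** Fix $c_0\in(0,1]$. Let $B$ be doubly stochastic, with $n^{-2}\le B_{ij}\le\beta\le n^{-1/2}$ and $\sum_j\min_iB_{ij}\ge c_0$. Put $E=B-\mathbf 1\mathbf 1^\top/n$. For $n\ge n_0(c_0)$,

$$\Big|\log\frac{n^n\operatorname{per}B}{n!}+\frac12\log\det(\mathrm{Id}-EE^\top)\Big|\le C(c_0)\,n\beta^2 .$$

**Proof.** *An exact recursion.* Take $I,J\subset[n]$ with $|I|=l$ and $|J|=l+1$, and put $N=n-l$. For $i\notin I$, let $Z^{I,J}(i)$ be the permanent of $B$ without the rows $I+i$ and the columns $J$. Let $y^{I,J}$ be $Z^{I,J}$ divided by its average over $i\notin I$. A superscript $+$ stands for $(I+i,J+j)$.

Expanding along row $i$ gives $Z^{I,J}(k)=\sum_{j\notin J}B_{ij}Z^+(k)$ for $k\notin I+i$. Expanding along a column $j\notin J$ gives $Z^{I,J}(i)=\sum_{k\notin I+i}B_{kj}Z^+(k)$. Hence

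$$\frac1{y^{I,J}(i)}=\frac1N+\frac{N-1}N\sum_{j\notin J}\frac{B_{ij}}{w_j},\qquad w_j=\sum_{k\notin I+i}B_{kj}\,y^+(k).\tag{1}$$

We use (1) for $l\le2l_0$, where $l_0=\lceil\log^2n\rceil$. Then $\varepsilon_l=(l+1)\beta$ tends to zero uniformly, and $1/N\le2\beta$. Put $\nu_j=\min_iB_{ij}$, $\kappa_j=(N-1)\nu_j$ and $\gamma=c_0^2/2$. Since $\sum_j\nu_j^2\ge c_0^2/n$,

$$\sum_jB_{ij}(1-\kappa_j)\le1-\gamma.\tag{2}$$

*First order.* Let $1+d_l$ be the largest value of $y^{I,J}$ or $1/y^{I,J}$ with $|I|=l$. Exchanging two rows shows that $d_l\le n^2$.

Put $s_j=\sum_{k\notin I+i}B_{kj}\in[1-\varepsilon_l,1]$. As $y^+$ has average one, $w_j=\kappa_j+\sum_k(B_{kj}-\nu_j)y^+(k)$. Thus $w_j/s_j$ is an average of values of $y^+$ and of the number one, the latter with weight at least $\kappa_j$. By convexity, both $w_j/s_j$ and $s_j/w_j$ are at most $1+(1-\kappa_j)d_{l+1}$.

Insert these bounds in (1). For the lower bound, use
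$$\sum_{j\notin J}\frac{B_{ij}}{w_j}\ge\frac{(1-\varepsilon_l)^2}{\sum_{j\notin J}B_{ij}w_j}.$$
With (2) we obtain

$$1+d_l\le(1+C\varepsilon_l)\big(1+(1-\gamma)d_{l+1}\big).$$

So $d_l\le C\varepsilon_l+(1-\gamma/2)d_{l+1}$. Iterating from $2l_0$ gives $d_l\le C\varepsilon_l$ for $l\le l_0$.

*Second order.* Put $\zeta=y-1$ and $A=EE^\top=BB^\top-\mathbf 1\mathbf 1^\top/n$. Linearising (1) and using $|J|=|I+i|$ gives, for $l<l_0$,

$$\zeta^{I,J}(i)=\sum_{j\in J}E_{ij}-\sum_{k\in I+i}A_{ik}+\sum_{j\notin J}\sum_{k\notin I+i}B_{ij}B_{kj}\,\zeta^+(k)+O(\varepsilon_l^2).\tag{3}$$

The entries of $BB^\top$ are at least $c_0^2/n$. Hence $A$ contracts the supremum norm of centred vectors by the factor $1-c_0^2$. Define

$$X=(\mathrm{Id}-A)^{-1}E,\qquad Y=(\mathrm{Id}-A)^{-1}A,\qquad v=(\mathrm{Id}-A)^{-1}v^0,$$

where $v^0_i=\sum_jB_{ij}(B^\top X)_{jj}-Y_{ii}$. The columns of $X$ and $Y$ are centred. So is $v^0$, because $\operatorname{tr}B^\top X=\operatorname{tr}E^\top X=\operatorname{tr}Y$. It follows that all entries of $X$, $Y$ and $v$ are $O(\beta)$.

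The function

$$\zeta_0^{I,J}(i)=\sum_{j\in J}X_{ij}-\sum_{k\in I}Y_{ik}+v_i$$

also satisfies (3). To see this, extend the double sum to all $j,k$ at a cost $O(\varepsilon_l^2)$, and use $E+AX=X$, $A+AY=Y$ and $v^0+Av=v$.

Let $e_l$ be the largest value of $|\zeta-\zeta_0|$ at level $l$. The sum of $(\zeta-\zeta_0)^+$ over $k\notin I+i$ is $O((l+1)\varepsilon_l)$, and $\nu_j\le\beta$. In the equation for $\zeta-\zeta_0$ we may therefore replace $B_{kj}$ by $B_{kj}-\nu_j$ at a cost $O(\varepsilon_l^2)$. Now (2) gives $e_l\le(1-\gamma)e_{l+1}+C\varepsilon_l^2$. Since $e_{l_0}\le1$, we get $e_0\le C\beta^2$.

*Interpolation.* For suitable numbers $v_j'$,

$$\frac{\partial\log\operatorname{per}B}{\partial B_{ij}}=\frac{y^{\emptyset,\{j\}}(i)}{\sum_kB_{kj}\,y^{\emptyset,\{j\}}(k)}=X_{ij}+v_i+v_j'+O(\beta^2).$$

The matrices $B_t=\mathbf 1\mathbf 1^\top/n+tE$, $t\in[0,1]$, satisfy the same hypotheses. The rows and columns of $E$ sum to zero, and $\sum_{i,j}|E_{ij}|\le2n$. Hence

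$$\frac d{dt}\log\operatorname{per}B_t=t\operatorname{tr}\big[(\mathrm{Id}-t^2A)^{-1}A\big]+O(n\beta^2).$$

Integrate over $[0,1]$, using $\operatorname{per}B_0=n!/n^n$. ∎

## Appendix B. Proof of Theorem 1

Since $p_{\theta^*,z}\le Mp_{\theta^*,z_0}$, the moments in Condition 2 are bounded uniformly in $z$. Write $M_j=M(x_j)$. From now on we work on the event

$$P_nM^3\le C,\qquad\max_jM_j\le n^{1/10},$$

which holds w.h.p. Given $(\theta,G)$, put $a_j(z)=p_{\theta,z}(x_j)$ and $\Gamma(z)=\frac1n\sum_ja_j(z)/Ga_j$.

**Lemma 2:** There is a continuous $u$ with $Ge^u=1$ such that the functions $b_j=e^ua_j/G(e^ua_j)$ satisfy $\frac1n\sum_jb_j\equiv1$ on $\mathcal H$. Moreover:

(a) $|u|\le C$ and $(CM_j)^{-1}\le b_j\le CM_j$, and $u$ attains the infimum defining $\mathcal C(\theta,G)$.

(b) For $G'\in\mathcal P(\mathcal H)$, put $\delta_j=G'b_j-1$. Then
$$\mathcal C(\theta,G')\ge\mathcal C(\theta,G)-n(G'-G)u-\mathrm{err},$$
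where $\mathrm{err}\le Cn$ always, and $\mathrm{err}\le C\sum_jM_j\delta_j^2$ if $|\delta_j|\le\min b_j$ for all $j$.

(c) $\operatorname{osc}u\le C\|\Gamma-1\|_\infty$.

(d) For any positive continuous $a_j$, we have $\mathcal C\le\mathcal L$ and $\mathcal C(\theta,\Gamma G)=\mathcal L(\theta,G)+n\,\mathrm{KL}(\Gamma G\,\|\,G)$. In particular, $\max_G\mathcal C(\theta,G)=\max_G\mathcal L(\theta,G)$.

**Proof.** The function $\sum_j\log c_j+nG\log(\frac1n\sum_ja_j/c_j)$ on $(0,\infty)^n$ is scale invariant and coercive modulo scaling. At a minimiser, set $e^{-u}=\frac1n\sum_ja_j/c_j$. The first-order conditions say that $c_j=G(e^ua_j)$. Rescale so that $Ge^u=1$. Then $a_j/c_j\in[1/M_j,M_j]$, which gives the bounds in (a).

Substituting $u+v$ in the definition of $\mathcal C$ gives

$$\mathcal C(\theta,G')=\sum_j\log c_j-nG'u+\inf_v\Big\{\sum_j\log G'(e^vb_j)-nG'v\Big\}.$$

Suppose that $\pi_j\ge0$, $G'\pi_j=1$ and $\frac1n\sum_j\pi_j\equiv1$. By Jensen's inequality, the infimum is at least $-\sum_jG'[\pi_j\log(\pi_j/b_j)]$.

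The choice $G'=G$, $\pi_j=b_j$ completes (a). The choice $\pi_j=1$ gives the first bound in (b). The choice $\pi_j=b_j-\delta_j$ gives the second, because $\sum_j\delta_j=0$ and $\log t\le t-1$.

For (c), note that $e^{-u(z)}=\int k(z,z')e^{-u(z')}G(dz')$, where

$$k(z,z')=\frac1n\sum_j\frac{a_j(z)}{Ga_j}\,b_j(z')\ge c,\qquad\int k(z,z')\,G(dz')=\Gamma(z).$$

Hence $\operatorname{osc}e^{-u}\le(1-c)\operatorname{osc}e^{-u}+C\|\Gamma-1\|_\infty$.

For (d), the choice $u=0$ gives $\mathcal C\le\mathcal L$. For the probability measure $\Gamma G$, the function $-\log\Gamma$ solves the scaling equations, so it attains the infimum. ∎

**Proof of Theorem 1.** For $G=G_\eta$ we have $B_{ij}=b_j(\eta_i)/n$. By Lemma 2(a),

$$\log U_n=\mathcal C(\theta,G_\eta)+\log\frac{n^n\operatorname{per}B}{n!}.$$

Lemma 1 applies with $\beta=Cn^{-9/10}$, since $\sum_j\min_iB_{ij}\ge cP_nM^{-1}\ge c_0$ for a constant $c_0>0$. The bounds $\operatorname{tr}EE^\top\le CP_nM^2$ and $\|EE^\top\|\le1-c_0^2$ give $\mathcal D\le C$.

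Averaging $U_n$ over i.i.d. $\eta_i\sim G$ yields $e^{\mathcal L(\theta,G)}$. Together with $\mathcal C\le\mathcal L$, this gives

$$\max_Ge^{\mathcal L(\theta,G)}\le\max_\eta U_n(\theta,\eta)\le C\max_Ge^{\mathcal L(\theta,G)}.$$

The last claim follows because $F$ is bounded above and away from zero. ∎

## Appendix C. Proof of Theorem 2

Passing to subsequences, we may assume that $G_n\to G^*$. Define $P_*$ and $r_z$ as in Section 6.

We use a uniform law of large numbers. If $v_t(x)$ is continuous in $t$ on a compact metric space and has an envelope with all moments, then $P_nv_t\to P_*v_t$ uniformly in probability, and the limit is continuous in $t$. This follows from finite bracketing, Chebyshev's inequality and the continuity of $z\mapsto\int v\,p_{\theta^*,z}$.

**Step 1 (Localisation).** Apply this law to $\log(p_{\theta,G}/p_*)$ and use Condition 4. For each fixed $R$, the set $\{\mathcal L\ge\hat{\mathcal L}-R\}$ shrinks to $(\theta^*,G^*)$ in probability. So does its subset

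$$\mathcal A_R=\{(\theta,G):\mathcal C(\theta,G)\ge\hat{\mathcal L}-R\}.$$

On $\mathcal A_R$, the same law gives $\Gamma\to1$ uniformly, and hence $u\to0$ by Lemma 2(c). It follows that $\kappa(z,z')=\frac1n\sum_jb_j(z)b_j(z')$ converges uniformly to $\langle r_z,r_{z'}\rangle$. Now

$$\mathcal D=\sum_{k\ge1}\frac{\operatorname{tr}(EE^\top)^k}{2k},\qquad 1+\operatorname{tr}(EE^\top)^k=\int\kappa(z_1,z_2)\cdots\kappa(z_k,z_1)\,dG_\eta^{\otimes k},$$

and the series has a uniform geometric tail. So $\mathcal D$ converges to a constant, uniformly over $(\theta,G_\eta)\in\mathcal A_R$.

**Step 2 (Rounding).** We show that, uniformly over $(\theta,G)\in\mathcal A_R$, there is an $\eta$ with

$$\mathcal C(\theta,G_\eta)\ge\mathcal C(\theta,G)-o_P(1),\qquad\sqrt n\,|G_\eta g-Gg|=o_P(1).\tag{4}$$

Partition $\mathcal H$ into $N=o(n)$ cells whose diameters tend to zero. Line up the masses of the cells on $[0,1]$ and cut this interval into $n$ equal parts. This writes $G=\frac1n\sum_iG^i$, where all but at most $N$ of the probability measures $G^i$ are carried by one cell. Draw $\eta_i\sim G^i$ independently, and let $\mathsf E$ denote expectation over these draws. Then $\mathsf EG_\eta=G$.

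Let $\omega(x)\le M(x)$ be the supremum of $|p_{\theta,z}(x)/p_{\theta,z'}(x)-1|$ over $\theta$ and over $z,z'$ in a common cell. On each cell, $b_j$ oscillates by at most $CM_j(\omega(x_j)+P_n[M\omega])$. By dominated convergence,

$$\mathsf E\sum_jM_j\delta_j^2\le CP_n[M^3\omega^2]+CN/n=o_P(1).$$

Likewise $n\,\mathsf E|G_\eta g-Gg|^2\le\varepsilon_n^2$ for a deterministic $\varepsilon_n\downarrow0$. By Hoeffding's inequality, the probability that $|\delta_j|>\min b_j$ for some $j$ is at most $2ne^{-cn^{3/5}}$. Lemma 2(b) now gives

$$\mathsf E\big[\mathcal C(\theta,G_\eta)-\varepsilon_n^{-1}n|G_\eta g-Gg|^2\big]\ge\mathcal C(\theta,G)-o_P(1).$$

Some $\eta$ attains at least this expectation. It satisfies (4), because $\mathcal C(\theta,G_\eta)\le\hat{\mathcal L}\le\mathcal C(\theta,G)+R$.

**Step 3 (The posterior).** By Lemma 2(d) and (4), $\sup_{\theta,\eta}\mathcal C(\theta,G_\eta)=\hat{\mathcal L}-o_P(1)$. The factor $Fe^{\mathcal D}$ is bounded, and it converges to a positive constant on every $\mathcal A_R$. Theorem 1 therefore yields

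$$\sup_{\theta,\eta}\big|f_n(\theta,\eta)-e^{\mathcal C(\theta,G_\eta)-\hat{\mathcal L}}\big|=o_P(1).\tag{5}$$

Part (i) follows from Step 1. Part (ii) follows from (4) and Lemma 2(d).

**Step 4 (Part (iii)).** By (5), we may replace $f_n$ by $e^{\mathcal C-\hat{\mathcal L}}$. It suffices to compare terms of size at least $e^{-R}$, for each fixed $R$. Put $q(y)=\frac n2y^\top S_n^{-1}y$.

Let $(\theta,G_\eta)\in\mathcal A_R$ and $q(\tau-G_\eta g)\le R$. Define

$$e^v=1+(\tau-G_\eta g)^\top\operatorname{Var}_{G_\eta}(g)^{-1}(g-G_\eta g).$$

For large $n$, $G=e^vG_\eta$ is a probability measure with $Gg=\tau$. The definition of $\mathcal C$ gives

$$\mathcal L(\theta,G)\ge\mathcal C(\theta,G_\eta)+nG_\eta v=\mathcal C(\theta,G_\eta)-q(\tau-G_\eta g)+o_P(1).$$

Conversely, let $\mathcal L(\theta,G)\ge\hat{\mathcal L}-R$ and $Gg=\tau$, and put $G'=\Gamma G$. By Lemma 2(d), $(\theta,G')\in\mathcal A_R$ and $n\,\mathrm{KL}(G'\|G)\le R$. Pinsker's inequality gives $G'g-\tau=O(n^{-1/2})$. Take $\lambda=S_n^{-1}(G'g-\tau)$ in the inequality

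$$\mathrm{KL}(G'\|G)\ge\lambda^\top(G'g-\tau)-\log Ge^{\lambda^\top(g-\tau)}.$$

This gives $\mathcal L(\theta,G)\le\mathcal C(\theta,G')-q(\tau-G'g)+o_P(1)$. Rounding $G'$ by (4) completes the proof. ∎

## Appendix D. Proof of Theorem 3

**Step 0 (Setting).** Put $L=(\log n)^{m+1}$, $\bar r=r_{G_n}$ and $\mathbb Gv=P_nv-P_*[\bar rv]$. Then $\mathbb Gv$ is a centred average of independent terms.

Restrict $\theta$ to a ball around $\theta^*$ whose radius tends to zero. Let it do so slowly enough that the radius exceeds $L^2/\sqrt n$ and the ball contains the $\theta$-components of $\mathcal A_R$ w.h.p. Let $\bar M$ be the envelope of Condition 6 on this ball. Each of its moments is bounded for large $n$, so $\max_j\bar M(x_j)\le n^{1/10}$ w.h.p.

For given $(\theta,G)$, write $r=r_{\theta,G}$, $\Delta=r-\bar r$ and $\mathsf H=\|\sqrt r-\sqrt{\bar r}\|_2$. Hölder's inequality gives

$$|\langle v,\Delta\rangle|\le C\|v\|_4\mathsf H,\qquad\mathbb E|\mathbb Gv|\le C\|v\|_4/\sqrt n.\tag{6}$$

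Expand $r_{\theta,z}=\sum_{k\in\mathbb N^m}\alpha_k(\theta)T_k(z)$ in Chebyshev polynomials. Cauchy's formula gives $|\alpha_k|,|\dot\alpha_k|\le2^m\rho^{-|k|}\bar M$. In particular $|\bar r-1|\le C\bar Mn^{-a}$, and $g$ is smooth.

Discretise $\theta$, $z$ and the moments $GT_k$ with $|k|\le C\log n$. This shows that any set of triples $(\theta,G,z)$ contains a net of size $e^{CL}$ which approximates $r_{\theta,G}$, $r_{\theta,z}$, $\dot r_{\theta,z}$, $r_z$ and $\dot r_z$ pointwise within $n^{-3}\bar M$.

**Step 1 (Rates).** We follow the bracketing argument of [20]. Let $r^+$ be a net element plus $n^{-3}\bar M$. By independence and the inequality of arithmetic and geometric means,
$$\mathbb E\prod_i\sqrt{r^+/\bar r}\,(x_i)\le\big(P_*\sqrt{r^+\bar r}\big)^n.$$
Markov's inequality and a union bound show that, w.h.p., for all $(\theta,G)$,

$$nP_n\log(r/\bar r)\le CL-n\mathsf H^2.\tag{7}$$

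Since $P_n[\dot r_{G_n}/\bar r]$ has mean zero, Taylor's formula also gives, w.h.p.,

$$nP_n\log(r_{\theta,G_n}/\bar r)\ge-CL-Cn|\theta-\theta^*|^2.\tag{8}$$

As $\tilde s\perp\mathcal N$, we have $\langle\tilde s,\Delta\rangle=(\mathcal I+o(1))(\theta-\theta^*)$ when $(\theta,G)\to(\theta^*,G^*)$. By (6) and (7), w.h.p.,

$$|\theta-\theta^*|+\mathsf H\le C\sqrt{L/n}\quad\text{on }\mathcal A_R.\tag{9}$$

**Step 2 (Linearisation).** Let $\mathcal B_n=\{(\theta,G):|\theta-\theta^*|+\mathsf H\le L^2/\sqrt n\}$. By Condition 4, this set shrinks to $(\theta^*,G^*)$. Define

$$\Xi(v)=\mathbb Gv-\langle v,\Delta\rangle.$$

Let $v_\theta$ be $r_{\theta,z}$ or $\dot r_{\theta,z}$, and put $w=v_\theta/r-v_{\theta^*}$. We have the exact identity

$$P_n[v_\theta/r]-P_*v_\theta=\Xi(v_{\theta^*})+\Xi(w).$$

Fix $0<\delta<\frac12\min(a,\frac18)$. Note that $|w|\le\bar M^2|r-1|+\bar M|\theta-\theta^*|$ and $\Delta^4\le C\bar M^4|\sqrt r-\sqrt{\bar r}|$. Hence $\|w\|_4\le n^{-2\delta}$ on $\mathcal B_n$ for large $n$.

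Truncate $w$ to $\{\bar M\le n^{1/10}\}$, where $|w|\le2n^{1/5}$. This changes its mean by $O(n^{-2})$. Bernstein's inequality over the net gives, uniformly and w.h.p.,
$$|\mathbb Gw|\le C\big(n^{-2\delta}\sqrt{L/n}+n^{-4/5}L\big).$$
Together with (6), we obtain, uniformly on $\mathcal B_n\times\mathcal H$,

$$\Gamma(z)-1=\Xi(r_z)+O_P(n^{-1/2-\delta}),\qquad P_n[\dot r_{\theta,z}/r]=\Xi(\dot r_z)+O_P(n^{-1/2-\delta}).\tag{10}$$

Applying (6) to each $\alpha_k$ shows that $z\mapsto\Xi(r_z)$ has supremum and Lipschitz constant $O_P(L^2/\sqrt n)$, uniformly on $\mathcal B_n$.

**Step 3 (Tilting).** Put $e_\lambda=\exp(-\lambda^\top(g-\tau_n))$. Apply Lemma 2(d) to the functions $a_j/e_\lambda$, and absorb $1/e_\lambda$ into the mixing measure. This gives

$$\Phi(\theta,\lambda):=\max_G\big\{\mathcal C(\theta,G)+n\lambda^\top(Gg-\tau_n)\big\}=\max_G\big\{\mathcal L(\theta,G)-n\log Ge_\lambda\big\}.\tag{11}$$

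Let $\varrho=n^{-1/2}+|\theta-\theta^*|+|\lambda|$. Up to (15), all estimates are uniform over $\varrho\le L/\sqrt n$ and over the maximisers $G$ of the right-hand side of (11).

By Jensen's inequality, $-\log Ge_\lambda\le\lambda^\top(Gg-\tau_n)$. By (6),
$$|Gg-\tau_n|=|\langle\psi,r_G-\bar r\rangle|\le C(\mathsf H+\varrho).$$
Also $\log G_ne_\lambda\le C|\lambda|^2$. Comparing $G$ with $G_n$ through (7) and (8) gives, w.h.p.,

$$\mathsf H\le C\big(\sqrt{L/n}+\varrho\big).\tag{12}$$

Thus $(\theta,G)\in\mathcal B_n$ and $Ge_\lambda=1+O(L^2/n)$.

**Step 4 (The optimality condition is almost an equality).** Differentiating towards $\delta_z$ shows that
$$\gamma(z):=e_\lambda(z)/Ge_\lambda-\Gamma(z)\ge0\quad\text{on }\mathcal H.$$
By (7) and (8), $G_n\Gamma\ge1+P_n\log(r_{\theta,G_n}/r)\ge1-CL^2/n$. Hence $G_n\gamma\le CL^2/n$. Define

$$\Xi'(v)=\Xi(v)+\lambda^\top\langle\psi-P_*\psi,v\rangle.$$

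By (10) and Condition 5, $\gamma(z)=-\Xi'(r_z)+O_P(n^{-1/2-\delta})$. So $\int|\Xi'(r_z)|\,dG_n=O_P(n^{-1/2-\delta})$. The Lipschitz bound of Step 2 and Condition 5 allow us to replace $G_n$ by $G^*$. Therefore, simultaneously for all bounded $h$,

$$|\Xi'(Kh)|\le\|h\|_\infty\,O_P(n^{-1/2-\delta}).$$

For $v$ in an approximable family, choose a deterministic $h$ with $\|h\|_\infty\le n^{\delta/2}$ and $\|v-Kh\|_4=o(L^{-1/2})$. By (6) and (12),

$$|\Xi'(v)|\le|\mathbb G(v-Kh)|+o_P(\varrho),\qquad\mathbb E|\mathbb G(v-Kh)|=o(n^{-1/2}),\tag{13}$$

where both small terms are uniform over the family.

Each set $\{Kh+w:\|h\|_\infty\le t,\ \|w\|_4\le\varepsilon\}$ is convex, symmetric and weakly compact in $L^2$. By Cauchy's formula and Condition 7, the components of the functions $2^{-m-1}\rho^{|k|}\Pi\dot\alpha_k(\theta^*)$ therefore form an approximable family. Summing (13) with weights $\rho^{-|k|}$ gives

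$$\Xi'(\Pi\dot r_G)=o_P(\varrho),\qquad\Xi'(\psi)=o_P(\varrho).\tag{14}$$

The same argument gives $\|\Pi\dot\alpha_k\|_4\le C\rho^{-|k|}$. Since $G\to G^*$, it follows from (6) that $\mathbb G(\dot r_G-\Pi\dot r_G)=\mathbb G\tilde s+o_P(n^{-1/2})$.

**Step 5 (Quadratic expansion).** We compute the gradient of the last objective in (11), divided by $n$. By (10), its $\theta$-part is $\Xi(\dot r_G)+o_P(\varrho)$. Orthogonality to $\mathcal N$ and (14) give

$$\Xi(\dot r_G-\Pi\dot r_G)=\mathbb G\tilde s-\mathcal I(\theta-\theta^*)+o_P(\varrho),\qquad\Xi(\Pi\dot r_G)=-\mathcal J^\top\lambda+o_P(\varrho).$$

Its $\lambda$-part is $Gg-\tau_n-S\lambda+o_P(\varrho)$. Here
$$Gg-\tau_n=\langle\psi,\Delta\rangle-\mathcal J(\theta-\theta^*)+o_P(\varrho),$$
and (14) gives $\langle\psi,\Delta\rangle=\mathbb G\psi+\operatorname{Var}_{P_*}(\psi)\lambda+o_P(\varrho)$. The coefficient of $\lambda$ is thus

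$$V=\operatorname{Var}_{P_*}(\psi)-S=\int\operatorname{Var}_{p_{\theta^*,z}}(\psi)\,G^*(dz).$$

This matrix is non-singular. Otherwise a non-trivial combination of the components of $\psi$ would be constant a.e. The same combination of $g$ would then be constant, contradicting Condition 8.

The function $\Phi$ is locally Lipschitz. Along a segment, its derivative equals almost everywhere that of the objective at a maximiser. Put $t=\sqrt n(\theta-\theta^*)$, $l=\sqrt n\lambda$, $Z'=\sqrt n\,\mathbb G\tilde s$ and $Z''=\sqrt n\,\mathbb G\psi$. Integration gives

$$\Phi(\theta,\lambda)-\Phi(\theta^*,0)=t^\top Z'-\tfrac12t^\top\mathcal It+l^\top(Z''-\mathcal Jt)+\tfrac12l^\top Vl+o_P\big((1+|t|+|l|)^2\big).\tag{15}$$

Let $\mathcal C(\theta,\tau)=\sup\{\mathcal C(\theta,G):Gg=\tau\}$, equal to $-\infty$ if there is no such $G$, and put $y=\sqrt n(\tau-\tau_n)$. As an infimum of continuous concave functions of $G$, $\mathcal C(\theta,G)$ is concave and upper semicontinuous. So is $\mathcal C(\theta,\tau)$ in $\tau$. Fenchel duality gives

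$$\mathcal C(\theta,\tau)=\inf_l\big\{\Phi(\theta,l/\sqrt n)-l^\top y\big\}.$$

By (9) and (15) with $l=0$, we have $t=O_P(1)$ on $\mathcal A_R$. Taking $l=y/|y|$ then shows that $y=O_P(1)$ there as well. Since $\Phi$ is convex in $l$, the infimum can be computed from (15). Uniformly for bounded $(t,y)$,

$$\mathcal C(\theta,\tau)-\hat{\mathcal L}=-\tfrac12(t-\hat t)^\top\mathcal I(t-\hat t)-\tfrac12(y+\mathcal Jt-Z'')^\top V^{-1}(y+\mathcal Jt-Z'')+o_P(1),$$

where $\hat t=\mathcal I^{-1}Z'$.

The function $\tilde s$ has mean zero under every $p_{\theta^*,z}$ and is orthogonal to $\psi$. Lyapunov's theorem therefore gives $(Z',Z'')\Rightarrow\mathrm N(0,\operatorname{diag}(\mathcal I,V))$. The quadratic form above is centred at $(\hat t,Z''-\mathcal J\hat t)=Z_n$ and has precision $\Sigma^{-1}$. This proves the theorem with $e^{\mathcal C(\theta,\tau)-\hat{\mathcal L}}$ in place of $f_n(\theta,\tau)$.

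**Step 6 (Exact rounding).** By (5), it remains to find, for each $(\theta,G)\in\mathcal A_R$, an $\eta$ with $G_\eta g=Gg$ exactly and $\mathcal C(\theta,G_\eta)\ge\mathcal C(\theta,G)-o_P(1)$.

Let $\mathcal S_k$ be the $k$-fold sum of the set $g(\mathcal H)$. Since $S$ is non-singular, the partial derivatives of $g$ at interior points span $\mathbb R^{d'}$. So $\mathcal S_{d'}$ contains a ball, and suitable $\mathcal S_k$ contain arbitrarily large balls. By the Shapley–Folkman lemma [21], every point of $k\operatorname{Conv}g(\mathcal H)$ lies within $d'\operatorname{diam}g(\mathcal H)$ of $\mathcal S_k$. Hence there are $k_1$ and $y_1$ such that
$$\mathcal S_{k+k_1}\supset y_1+k\operatorname{Conv}g(\mathcal H)\quad\text{for all }k.$$
The point $G^*g$ is interior to this hull, again because $S$ is non-singular. So there is a ball $Q$ around it with $\mathcal S_k\supset kQ$ for large $k$.

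Let $u$ be the function of Lemma 2 for $(\theta,G)$. By (9), (10) and Lemma 2(c), $\operatorname{osc}u=O_P(L^2/\sqrt n)$. Carathéodory's theorem gives a probability measure $G'$ with $O(\log^mn)$ atoms that has the same integrals as $G$ of $g$, of $u$, and of $e^uT_k$ for $|k|\le C\log n$.

Put $k_0=\lfloor n^{1/4}\rfloor$. Place $n-k_0$ coordinates on these atoms, with multiplicities within one of $(n-k_0)G'(\{z\})$. To obtain $G_\eta g=Gg$, the remaining coordinates must have $g$-sum $k_0Gg+O(\log^mn)$. This point lies in $k_0Q$ w.h.p., so they can be chosen accordingly.

Now $\|G_\eta-G'\|_{\rm TV}\le Cn^{-3/4}$, so $n(G_\eta-G)u=O_P(n^{-1/4}L^2)$. Truncating the Chebyshev series gives

$$|\delta_j|\le CM_jn^{-3/4}+C\bar M(x_j)^2/n\le Cn^{-13/20}.$$

Thus $|\delta_j|\le\min b_j$ and $\sum_jM_j\delta_j^2\to0$. Lemma 2(b) completes the proof. ∎

## Appendix E. Proofs of the Corollary and the Proposition

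**Proof of the Corollary.** For (i), evaluate Theorem 3 at $\xi_n$.

For (ii), Theorem 3 shows that every maximiser equals $\xi_n+Z_n/\sqrt n+o_P(n^{-1/2})$. For a fixed array $\eta$, Condition 6 and Taylor's formula give local asymptotic normality in $\theta$. The covariance of $Z_n$ with the linear term of the log-likelihood ratio tends to $P_*[\varphi s^\top]t=(t,0)$. Le Cam's third lemma gives regularity.

For (iii), let $T_n$ be regular with limit $Q$. Draw the $\eta_i$ i.i.d. from $G^{(n)}=(1+h/\sqrt n)G^*$, where $h$ is bounded and centred. Then $W_1(G_\eta,G^*)\le n^{-1/(m+3)}$ w.h.p. Convergence to $Q$ is uniform over such $\eta$, because it holds along every array of them. Hence

$$\sqrt n\,\big(T_n-(\theta_n,G^{(n)}g)\big)\Rightarrow Q*\mathrm N(0,\operatorname{diag}(0,S)).$$

So $T_n$ is regular in the i.i.d. mixture model with scores $t^\top s+Kh$. The centred function $\varphi-P_*\varphi$ lies in the closure of these scores by Condition 7, and
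$$\langle\varphi,\,t^\top s+Kh\rangle=(t,\,G^*[hg]).$$
It is therefore the efficient influence function.

For a linear tangent set, the convolution theorem [22, Theorem 25.20] states that every regular limit has the centred normal law with the covariance of this function as a factor. Thus
$$Q*\mathrm N(0,\operatorname{diag}(0,S))=\mathrm N(0,\Sigma+\operatorname{diag}(0,S))*Q'.$$
Dividing characteristic functions gives (iii). ∎

**Proof of the Proposition.** Put $\pi(t)=\int e^{zt-A(z)}dG^*$, so that $r_z=e^{zT-A(z)}/\pi(T)$. Let $\chi\ge0$ be a bump function inside the given interval, with $\|\chi^{(j)}\|_\infty\le C^{j+1}(j!)^2$. Put $\hat\chi(t)=\int e^{zt}\chi(z)\,dz$.

For a polynomial $Q$, define $h$ by $h\,dG^*=e^{A}\,Q(-\partial_z)\chi\,dz$. Integration by parts gives $Kh=(Q\hat\chi/\pi)(T)$. Since $\hat\chi\le C\pi$,

$$\|w(T)-Kh\|_4\le C\|(\bar w-Q)(T)\|_4,\qquad\bar w=w\pi/\hat\chi .$$

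The function $\bar w$ obeys bounds of the same form as $w$. If $Q$ has degree $k\ge1$ and coefficients at most $C^k$, then $\|h\|_\infty\le e^{Ck^2}$. It suffices to find such polynomials with error $O(k^{-b})$ for every $b$.

In case (i), expand $\bar w$ in the orthonormal Hermite polynomials of $\mathrm N(0,1/c)$. All derivatives of $\bar w$ are square integrable, so the coefficients decay faster than any power. By Cramér's inequality [23, 22.14.17], these polynomials are bounded by $2e^{ct^2/4}$. The partial sums therefore satisfy $|\bar w-Q_k|\le C_bk^{-b}e^{ct^2/4}$, which gives the error bound. They are uniformly bounded on $[-1,1]$, so their coefficients are at most $C^k$.

In case (ii), use Newton's series $\bar w(t)=\sum_jc_j\binom tj$ on $\mathbb N$, where $|c_j|\le CC_1^j$. Its partial sums have coefficients at most $C^k$ and satisfy $|\bar w-Q_k|\le C2^{-k}(1+2C_1)^t$. By Condition 2, $T$ has all exponential moments, so the error is $O(2^{-k})$.

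In both cases every smooth, compactly supported function of $T$ lies in $\mathcal N$. As each $r_z$ is a function of $T$, it follows that $\mathcal N=L^2(\sigma(T))$. ∎
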